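# When Is the Distortion-Perception Tradeoff Traversed Along a Geodesic? A Characterization for Finite Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under squared error and the Wasserstein-2 perception index, tightening the perception constraint moves the optimal output distribution toward the source distribution along a geodesic. We ask when this remains true for finite channels. For a Wasserstein-1 index, it holds for all channels and distortion matrices if and only if the ground metric is, up to scale, that of a complete graph, a star, or the 4-cycle. We extend the classification to all integral probability metrics, where exactly one more infinite family and one more exception appear. For every ground metric, we determine the exact worst-case speed of the output distribution. We also show that the distance it travels can exceed the distance between its endpoints by a factor superpolynomial in the alphabet size, even for indices arbitrarily close to total variation.

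## I. Introduction

An estimator that minimizes distortion usually produces outputs whose distribution differs from that of the source. Reducing this difference costs distortion, and the *distortion-perception (DP) function* of Blau and Michaeli [1] records the cost. A system that lets its user select a perception level must implement a whole family of estimators. It therefore matters how the reconstructions change from one level to the next.

For squared error and the Wasserstein-2 index, Freirich, Michaeli and Meir [2] gave a complete answer. The optimal output distributions form a geodesic, which runs from the output distribution of the minimum-distortion estimator to the source distribution. Every change in the output distribution is thus progress toward the source.

Freirich, Weinberger and Meir [3] later treated finite channels, with an arbitrary distortion matrix and the Wasserstein-1 index of an arbitrary metric. They proved that the DP function is piecewise linear. For binary sources they found a greedy optimal rule, whose output distribution again moves straight toward the source. On two symbols, however, all metrics are proportional. This leaves open the question studied here:

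*For which perception indices is the tradeoff of every finite channel traversed along a geodesic, and how large can the detour be for the others?*

In this paper we answer the first part for all integral probability metrics (Theorem 6). There are three infinite families and two exceptions on four symbols. In particular, on five or more symbols the geodesic property singles out total variation (TV) among the indices that treat all symbols alike. For the second part, we find the exact worst-case speed of the output distribution for every ground metric (Theorem 4), and we bound the total length of its path (Theorem 8). All the lower bounds in these theorems hold with Hamming distortion and any prescribed source of full support.

## II. Preliminaries

### A. The distortion-perception tradeoff

Let $X\in\mathcal X=\{1,\dots,n\}$ have distribution $p$, and let $Y\in\mathcal Y$ be a finite-valued measurement with distribution $\mathbf P_Y>0$. An estimator is a stochastic matrix $\mathbf Q=\{Q(\hat x|y)\}$, and its output distribution is $\mathbf Q\mathbf P_Y$. For a distortion matrix $\mathbf D$, its expected distortion is the Frobenius product $\rho\bullet\mathbf Q$, where $\rho=\mathbf D^\top\mathbf P_{X,Y}$. For a perception index $d_p$, the DP function is

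$$D(P)=\min_{\mathbf Q}\{\rho\bullet\mathbf Q:\ d_p(p,\mathbf Q\mathbf P_Y)\le P\}.$$

We write $D^*$ for the unconstrained minimum and $P^*$ for the least $P$ with $D(P)=D^*$.

**Theorem 1** ([1], [3]). *If $d_p$ is convex in its second argument, then $D$ is convex and non-increasing. If $d_p$ is a Wasserstein-1 distance, then $D$ is also piecewise linear.*

Piecewise linearity holds for the distance induced by any polyhedral norm, since $D$ is then the value of a linear program as a function of its right-hand side.

### B. Related work

The closest results are the geodesic theorem of [2] and the binary solutions of [4], [3]. The transport description in [2] has been used to design and analyze restoration algorithms [5], [6]. Related interpolation results for compression are surveyed in [7]. I know of no earlier study of which indices have the geodesic property.

That TV has the property is close to a known fact: the active regions in optimal partial transport grow with the transported mass [8], [9]. In statistics, monotonicity and arc length of Lasso paths were studied in [10]. There the norm is fixed and conditions are placed on the loss. Here the norm varies, and the losses are all those produced by channels.

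The proof of Theorem 4 uses elementary vectors [11] and the principle that they control the sensitivity of linear programs (see [12]). Theorem 8 uses the idea of Frank and Tardos [13] of replacing a cost vector by another with the same signs on small integer combinations. It also uses Carstensen's lower bound for parametric shortest paths [14]–[16].

## III. Problem formulation

Let $E=\{z\in\mathbb R^n:\sum_i z_i=0\}$. We consider indices $d_p(p,q)=\|q-p\|$, where $\|\cdot\|$ is a norm on $E$. These are the integral probability metrics on $\mathcal X$, since

$$\|z\|=\max_{v\in B}v\cdot z,$$

where the dual ball $B$ is a set of test functions, taken modulo constants. Put

$$H_{ij}=\|e_i-e_j\|,\qquad z(\mathbf Q)=\mathbf Q\mathbf P_Y-p.$$

The Wasserstein-1 distance of a metric $H$ is the case $B=\{v:v_i-v_j\le H_{ij}\text{ for all }i,j\}$.

A *DP path* assigns to each $P\in[0,P^*]$ the output distribution $q_P$ of an estimator that is optimal at level $P$. Since $D$ is strictly decreasing on this interval, $\|q_P-p\|=P$. Hence

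$$\|q_P-q_{P'}\|\ge|P-P'|.$$

The path is a *geodesic* if equality always holds. We call the norm *geodesic* if every joint distribution of $(X,Y)$ and every distortion matrix admit a geodesic DP path. The *length* of a path is the supremum of $\sum_k\|q_{P_k}-q_{P_{k-1}}\|$ over partitions of $[0,P^*]$.

The most direct analogue of the theorem of [2] is false.

**Example.** Take the real alphabet $\{0,1,3\}$, with $|x-\hat x|$ as both the distortion and the ground metric. Let the two columns of $\mathbf P_{X,Y}$ be $(4,0,3)/23$ and $(4,8,4)/23$, so that $p=(8,8,7)/23$. The posterior median has output distribution $(7,16,0)/23$, and $P^*=15/23$.

Let $v(x)=-|x-1|$. The values of $\mathbb E[|X-\hat x|\mid y]+\frac37v(\hat x)$ are $(6,10,6)/7$ for the first output and $(23,21,25)/28$ for the second. So the minimizers of $\rho\bullet\mathbf Q+\frac37v\cdot z(\mathbf Q)$ have output distributions

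$$q=(7-t,\ 16,\ t)/23,\qquad 0\le t\le7.$$

These satisfy $\|z\|=v\cdot z=(15-t)/23$. Since $\|z\|\ge v\cdot z$ in general, Proposition 2 below shows that they are the unique optima at their levels. The output distribution moves three times as fast as $P$. The symbol $0$ starts out under-represented, and tightening the perception constraint removes it altogether.

For $\lambda\ge0$, let $\mathcal O_\lambda$ be the set of minimizers of $\rho\bullet\mathbf Q+\lambda\|z(\mathbf Q)\|$.

**Proposition 2.** *Let $\lambda>0$, $\mathbf Q\in\mathcal O_\lambda$ and $P=\|z(\mathbf Q)\|$. Then $P\le P^*$, and the optimal estimators at level $P$ are exactly the members of $\mathcal O_\lambda$ with $\|z\|=P$.*

*Proof.* Comparison with an optimal estimator at level $P^*$ gives $P\le P^*$. If $\|z(\mathbf Q')\|\le P$, then

$$\rho\bullet\mathbf Q'\ge\rho\bullet\mathbf Q+\lambda(P-\|z(\mathbf Q')\|)\ge\rho\bullet\mathbf Q.$$

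Both inequalities are equalities exactly when $\mathbf Q'\in\mathcal O_\lambda$ and $\|z(\mathbf Q')\|=P$. ∎

## IV. Linear Programming formulation

### A. The dual ball and its elementary directions

Suppose that $B$ is a polytope, and let $F$ be a nonempty proper face. Its normal cone and the span of that cone are

$$C_F=\{z\in E: v\cdot z=\|z\|\ \text{for all }v\in F\},\qquad L_F=\{\delta\in E: v\cdot\delta\text{ is constant on }F\}.$$

For $\delta\in L_F$, we call this constant the *gain* $g_F(\delta)$.

A *move* is a vector $e_i-e_j$ with $i\ne j$. Let $r_1,\dots,r_m$ be moves such that the solutions $t\in\mathbb R^m$ of

$$\textstyle\sum_k t_kr_k\in L_F\tag{1}$$

form a line. For $t\neq0$ on this line, we call $\delta=\sum_kt_kr_k$ an *elementary direction* of $F$. If $\delta\ne0$, the moves are linearly independent, so $m\le n-1$. There are thus finitely many elementary directions up to scale. Define

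$$\kappa=\max\left\{\frac{\|\delta\|}{|g_F(\delta)|}:\ \delta\text{ elementary for a face }F,\ g_F(\delta)\ne0\right\}\ \ge 1.\tag{2}$$

For a Wasserstein-1 distance this takes a concrete form. Take $v$ in the relative interior of $F$, and call a pair *tight* if $|v_i-v_j|=H_{ij}$. The cone $C_F$ is generated by the moves $e_i-e_j$ with $v_i-v_j=H_{ij}$. So $L_F$ consists of the vectors that sum to zero on each connected component of the graph of tight pairs.

Modulo $L_F$, moves are edges between components, and (1) defines a line exactly when these edges contain a single cycle or loop. Therefore

$$\kappa(H)=\max\frac{\big\|\sum_{k}(e_{a_k}-e_{b_k})\big\|}{\big|\sum_{k}(v_{a_k}-v_{b_k})\big|}.\tag{3}$$

Here $v$ is 1-Lipschitz, each pair $a_k,b_k$ lies in one component of its tight graph, different pairs lie in different components, and the denominator is nonzero.

### B. Channels with prescribed costs

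In a DP problem, the costs and the target distribution both depend on $\mathbf P_{X,Y}$. The next lemma lets us choose them separately.

A *template* consists of $m$ outputs and a vector $b\in\mathbb R^n$ with $\sum_ib_i=m$. Output $y$ has a nonempty set $A_y\subseteq\mathcal X$ of allowed symbols, with costs $c_y:A_y\to\mathbb R$. For distributions $Q_y$ on $A_y$, put $z=\sum_yQ_y-b$. Let $Z_\lambda$ be the set of values of $z$ at the minimizers of

$$\textstyle\sum_yc_y\cdot Q_y+\lambda\|z\|.\tag{4}$$

**Lemma 3.** *Fix any norm, a template, $\Lambda>0$, and a source distribution $p$ of full support. There are $\epsilon,\eta>0$ and a channel with $m+n$ outputs such that, under Hamming distortion,*

$$z(\mathcal O_{\eta\lambda})=\epsilon Z_\lambda\qquad\text{for all }0\le\lambda\le\Lambda.$$

*Proof.* Let $h=\max H_{ij}$. Give each symbol outside $A_y$ a cost greater than $\max c_y+\Lambda h$, so that no minimizer uses it. Subtract a constant so that $\sum_xc_y(x)=0$. Choose $\eta$ such that $\eta\Lambda h<1/2$ and all the numbers $\pi_y(x)=1/n-\eta c_y(x)$ are positive. Set $p_{X,Y}(x,y)=\epsilon\pi_y(x)$.

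Add outputs $u_1,\dots,u_n$, with $p_{X,Y}(i,u_j)=M_{ij}$. Here $M$ is a maximal coupling with row sums $p-\epsilon\sum_y\pi_y$ and column sums $p-\epsilon b$. These two vectors have equal mass and are positive for small $\epsilon$. The source distribution is then $p$. Also $M\to\operatorname{diag}(p)$ as $\epsilon\to0$, so we can fix $\epsilon$ with $\Pr(X=j\mid Y=u_j)>3/4$ for all $j$.

On output $u_j$, shifting reconstruction mass to $j$ lowers the distortion by more than $1/2$ per unit of mass. It raises the penalty by at most $\eta\Lambda h<1/2$ per unit. So every member of $\mathcal O_{\eta\lambda}$ maps $u_j$ to $j$. For such estimators $z(\mathbf Q)=\epsilon(\sum_yQ_y-b)$, and the objective is a constant plus $\epsilon\eta$ times (4). ∎

## V. Main results

### A. The speed of DP paths

**Theorem 4.** *Let the norm be polyhedral.*

1. *Every channel and distortion matrix admit a DP path with $\|q_P-q_{P'}\|\le\kappa|P-P'|$ for all $P,P'$.*
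2. *For every source of full support, there is a channel with at most $2n-1$ outputs for which, under Hamming distortion, $q_P$ is unique on some interval and satisfies $\|q_P-q_{P'}\|=\kappa|P-P'|$ there.*

The estimators that are optimal along one linear piece of $D$ form a polytope. We show that its edges have elementary directions, and then that every elementary direction of nonzero gain can be forced.

*Proof of Theorem 4.* (1) Let $-\lambda<0$ be the slope of a linear piece of $D$. Then $\mathcal O_\lambda$ is the polytope of all estimators optimal at levels in that piece, and $\|z(\mathbf Q)\|$ is affine on it.

Take an edge of $\mathcal O_\lambda$ along which $\|z\|$ varies, and a point $\mathbf Q$ in its relative interior. Let $F$ be the face of $B$ exposed by $z(\mathbf Q)$, so that $z(\mathbf Q)$ lies in the relative interior of $C_F$. Consider the space of perturbations $\Delta$ that are supported within the support of $\mathbf Q$, have zero column sums, and satisfy $\Delta\mathbf P_Y\in L_F$.

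For such $\Delta$ and small $|s|$, the matrix $\mathbf Q+s\Delta$ is stochastic and its $z$ lies in $C_F$. The objective is then affine in $s$ and minimal at $s=0$, hence constant. So $\Delta$ is parallel to the edge.

Conversely, for $v\in F$, the function $\|z\|-v\cdot z$ is affine and nonnegative on the edge and vanishes at $\mathbf Q$. It therefore vanishes on the whole edge, and the direction of the edge belongs to the space. The space is thus a line.

For each $y$, fix a symbol $x_y$ in the support of $Q(\cdot|y)$, and list the moves $e_x-e_{x_y}$ for the other symbols $x$ in that support. The perturbations correspond bijectively to the solutions of (1) for this list. Hence the output distribution moves along the edge in an elementary direction $\delta$. Its speed with respect to $P$ is $\|\delta\|/|g_F(\delta)|\le\kappa$.

Now start at a vertex of the optimal set at level $P^*$. Follow edges of the adjacent $\mathcal O_\lambda$ that strictly decrease $\|z\|$, until the next breakpoint is reached. The optimal set at a breakpoint is a face of both neighboring polytopes, so we can continue in the same way down to $P=0$.

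(2) Let $F$ and $\delta=\sum_kt_kr_k$ attain (2), where $r_k=e_{i_k}-e_{j_k}$. Take $v$ and $z_0$ in the relative interiors of $F$ and $C_F$. Form a template in which output $k$ is allowed the symbols $i_k,j_k$, with costs given by $-v$. Choose $b$ so that the feasible vectors are $z_0+\sum_ks_kr_k$ with $|s_k|\le1/2$.

At $\lambda=1$, the objective is a constant plus $\|z\|-v\cdot z$. So $Z_1$ is the set of feasible vectors in $C_F$. By (1), this is a segment parallel to $\delta$, with $z_0$ in its relative interior. On it, $\|z_0+s\delta\|=\|z_0\|+s\,g_F(\delta)$. Lemma 3 and Proposition 2 complete the proof. ∎

A template on a subalphabet is also a template on the full alphabet. The proof therefore shows that **restricting the norm to a subalphabet cannot increase $\kappa$**.

**Corollary 5.** *For $H_{ij}=|i-j|$, the worst-case speed is the largest odd integer not exceeding $n-1$. For a triangle with sides $1,1,1+\varepsilon$, it is at least $1/\varepsilon$.*

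*Proof.* On the line, tight components are disjoint intervals. The numerator in (3) is $\ell=\sum_k|a_k-b_k|\le n-1$, and the denominator is a positive integer of the same parity. So the ratio is at most $\ell$ for odd $\ell$, and at most $\ell/2$ for even $\ell$. The function $v=(0,1,0,1,\dots)$ attains the stated value. For the triangle, use $v=H_{x,\cdot}$, where $x$ is an endpoint of the long side, and the pair of remaining symbols. ∎

### B. Full characterization of geodesic indices

We now allow any norm, polyhedral or not.

**Theorem 6.** *Let $n\ge3$. A norm on $E$ is geodesic if and only if, up to scaling and relabeling the symbols, it is one of the following.*

| | Alphabet size | $\lVert z\rVert$ | Description |
|---|---|---|---|
| (a) | any | $\sum_i\lvert z_i\rvert$ | Wasserstein-1 on the complete graph (TV) |
| (b) | any | $\sum_{i\ge2}\lvert z_i\rvert$ | Wasserstein-1 on the star centered at symbol 1 |
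| (c) | any | $\lvert z_1-z_2\rvert+\sum_{i\ge3}\lvert z_i\rvert$ | TV restricted to events that separate 1 from 2 |
| (d) | 4 | $\max_i\lvert z_i\rvert$ | Largest error in a symbol probability |
| (e) | 4 | $\max\{\lvert z_1+z_3\rvert,\lvert z_1-z_3\rvert,\lvert z_2-z_4\rvert\}$ | Wasserstein-1 on the 4-cycle |

*All the graphs have edges of equal length. For any other norm and any source of full support, some channel has no geodesic DP path under Hamming distortion.*

The proof is in Appendix A. Single moves force $B$ to be a polytope and restrict the values of its vertices. Pairs of moves then restrict its edges. Together, these conditions leave only (c), (d) and Wasserstein distances, and the latter are settled by excluding small subspaces.

**Corollary 7.** *Let $n\ge3$.*

1. *The geodesic Wasserstein-1 indices are (a), (b) and (e).*
2. *For $n\neq4$, TV is the only permutation-invariant geodesic norm, up to scale.*
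3. *No Euclidean norm, and in particular no maximum mean discrepancy that is a metric, is geodesic.*

*Proof.* In (c) and (d) all the $H_{ij}$ are equal, but the norm is not a multiple of TV. They are therefore not Wasserstein-1 distances. The other statements can be read from the list. ∎

For TV, a path is a geodesic exactly when each symbol probability moves monotonically to its true value. This feature of the binary solution in [3] survives on every alphabet. By Corollary 5, arbitrarily small changes in the ground metric can destroy it.

### C. The length of DP paths

High speed on a short interval need not produce a long detour. The worst-case length is controlled by the aspect ratio $\Phi=\max_{i\ne j}H_{ij}/\min_{i\ne j}H_{ij}$.

**Theorem 8.** *Consider Wasserstein-1 indices on $n$ symbols.*

1. *There is a constant $C_n$, depending only on $n$, such that every problem has a DP path of length at most $C_n\Phi P^*$.*
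2. *For every $n\ge4$, there are problems with arbitrarily large $\Phi$ in which every DP path has length at least $(\Phi-\frac32)P^*$.*
3. *There is an absolute constant $c>0$ such that, for all large $n$ and every $\varepsilon>0$, there is a problem with $\Phi\le1+\varepsilon$ in which every DP path has length at least $n^{c\log n}P^*$.*

*In parts 2 and 3, $P^*>0$, the distortion is Hamming, and the source can be any distribution of full support.*

The proof is in Appendix B. For fixed $n\ge4$, the dependence on $\Phi$ is thus linear. For large $n$, the worst-case ratio of length to $P^*$ is $1$ at $\Phi=1$, and is superpolynomial as soon as any larger aspect ratio is allowed.

The exact growth of $C_n$ is not determined here. Nor do we classify the metrics that give geodesic paths when the distortion is required to equal the ground metric. The Example shows that this requirement alone does not suffice.

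## References

[1] Y. Blau and T. Michaeli, "The perception-distortion tradeoff," *CVPR*, 2018.

[2] D. Freirich, T. Michaeli and R. Meir, "A theory of the distortion-perception tradeoff in Wasserstein space," *NeurIPS*, 2021.

[3] D. Freirich, N. Weinberger and R. Meir, "Characterization of the distortion-perception tradeoff for finite channels with arbitrary metrics," arXiv:2402.02265, 2024.

[4] J. Qian, G. Zhang, J. Chen and A. Khisti, "A rate-distortion-perception theory for binary sources," *Int. Zurich Seminar on Information and Communication*, 2022.

[5] T. Adrai et al., "Deep optimal transport: A practical algorithm for photo-realistic image restoration," arXiv:2306.02342, 2023.

[6] N. Zilberstein, M. Mardani and S. Segarra, "Flow map denoisers: Traversing the distortion-perception plane for inverse problems," arXiv:2606.19802, 2026.

[7] J. Chen and A. Khisti, "An overview of rate-distortion-perception theory," arXiv:2609.15580, 2026.

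[8] L. Caffarelli and R. McCann, "Free boundaries in optimal transport and Monge-Ampère obstacle problems," *Ann. of Math.*, vol. 171, 2010.

[9] A. Figalli, "The optimal partial transport problem," *Arch. Ration. Mech. Anal.*, vol. 195, 2010.

[10] T. Hastie, J. Taylor, R. Tibshirani and G. Walther, "Forward stagewise regression and the monotone lasso," *Electron. J. Statist.*, vol. 1, 2007.

[11] R. T. Rockafellar, "The elementary vectors of a subspace of $R^N$," in *Combinatorial Mathematics and Its Applications*, 1969.

[12] F. Ekbatani, B. Natura and L. Végh, "Circuit imbalance measures and linear programming," in *Surveys in Combinatorics*, 2022.

[13] A. Frank and É. Tardos, "An application of simultaneous Diophantine approximation in combinatorial optimization," *Combinatorica*, vol. 7, 1987.

[14] P. Carstensen, *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*, Ph.D. thesis, Univ. of Michigan, 1983.

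[15] K. Mulmuley and P. Shah, "A lower bound for the shortest path problem," *J. Comput. Syst. Sci.*, vol. 63, 2001.

[16] K. Gajjar and J. Radhakrishnan, "Parametric shortest paths in planar graphs," *FOCS*, 2019; arXiv:1811.05115.

## Appendix

### A. Full characterization of geodesic indices (proof of Theorem 6)

#### Step 1: The listed norms are geodesic

By Theorem 4, it suffices to show $\kappa=1$.

Up to scale, each of (a)–(d) has the form $\|Mz\|_1$, where $M$ maps every move to an integer vector of $\ell_1$-norm at most $2$. For (d), this follows from the identity

$$2\max_i|z_i|=|z_1+z_2|+|z_1+z_3|+|z_1+z_4|,\qquad z\in E.$$

Let $F$ be the face exposed by $z_0$, let $\sigma=\operatorname{sign}(Mz_0)$, and let $K$ be the zero set of $\sigma$. Then $L_F=\{\delta:(M\delta)_K=0\}$ and $g_F(\delta)=\sigma\cdot M\delta$.

Let $\delta=\sum_kt_kr_k$ be elementary. The equations (1) have integer coefficients. After scaling, dropping unused moves and reversing others, we may assume that the $t_k$ are positive integers.

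Take $t_k$ copies of $Mr_k$, and write each copy as a sum of at most two signed unit vectors. In each coordinate of $K$, pair the positive terms with the negative terms. This links the copies into paths and cycles. The multiplicities in any one component solve (1), so they are proportional to $t$. A component has at most two unpaired terms. Hence $M\delta$ is a multiple of an integer vector $\mu$ with $\mu_K=0$ and $\|\mu\|_1\le2$. Since $\sigma\cdot\mu$ has the parity of $\|\mu\|_1$, its absolute value is $0$ or $\|\mu\|_1$. Thus $\kappa=1$.

For (e), use (3). Tight components are connected through edges of the cycle. Within a component, $|v_a-v_b|$ is therefore an integer of the same parity as $H_{ab}\le2$, so it is $0$ or $H_{ab}$. This handles a single pair. Two nontrivial pairs in different components must be disjoint edges. The gain is then $0$ or $\pm2$, and the norm is at most $2$. Again $\kappa=1$.

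#### Step 2: Three necessary rules

From now on, assume that for one source of full support, every channel has a geodesic DP path under Hamming distortion.

**Rule 1.** *$B$ is a polytope, and every vertex $v$ satisfies $|v_i-v_j|\in\{0,H_{ij}\}$ for all $i,j$.*

Let the norm be differentiable at $z_0$ with gradient $v$, and suppose $v_i>v_j$. Use a template with one output, allowed symbols $i,j$, costs $-v$, and feasible vectors $Tz_0+s(e_i-e_j)$, $|s|\le1/2$.

As $T\to\infty$, the one-sided derivatives of the norm in $s$ converge uniformly to $v_i-v_j$. For large $T$, the points of the segment therefore have distinct norms, and each lies in $Z_\lambda$ for some $\lambda\in(0,2]$. By Lemma 3 and Proposition 2, every DP path of a suitable channel traverses a scaled copy of the segment. The ratio of its length to the change in $P$ tends to $H_{ij}/(v_i-v_j)$, which must therefore equal $1$.

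It follows that there are finitely many gradients modulo constants. Points of differentiability are dense, so the norm is the maximum of these gradients. This proves Rule 1.

Theorem 4 now gives $\kappa=1$, both for the norm and for its restrictions. The dual ball of a restriction is obtained by restricting the functions in $B$. We say that $u$ *separates* $i,j$ if $u_i\ne u_j$. We will often use the fact that

$$\text{no nonzero }z\in E\text{ is orthogonal to all vertices of }B.\tag{5}$$

Let $[v,v']$ be an edge of $B$, and put $w=v-v'$. Then $L_{[v,v']}=w^\perp$. So any two moves not orthogonal to $w$ determine an elementary direction.

**Rule 2.** *Suppose that $w$ takes exactly two values. Let $i,j$ lie in one level set, with $v_i\ne v_j$, and let $k,l$ lie in the other, with $v_k=v_l$. Then no vertex separates both $i,j$ and $k,l$.*

The vectors $(e_i-e_l)+(e_k-e_j)$ and $(e_i-e_k)+(e_l-e_j)$ are elementary, with gain $\pm H_{ij}$. Both therefore have norm $H_{ij}$. A vertex separating both pairs would give one of them norm at least $H_{ij}+H_{kl}$.

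For the last rule, place symbol $i$ at the point $\pi_i=(v_i,v'_i)$ of the plane. By Rule 1, two distinct points differ in a horizontal, vertical, diagonal $(1,1)$ or antidiagonal $(1,-1)$ direction, and their $\ell_\infty$-distance is $H_{ij}$. Write $r_{ij}=(e_i-e_j)/H_{ij}$.

**Rule 3.** *Let $i,j$ be an antidiagonal pair with $w_i>w_j$. Let $k,l$ be a horizontal or vertical pair with $w_k>w_l$. If a vertex $u$ separates $k,l$, then $u\cdot r_{ij}=u\cdot r_{kl}$.*

Here $w\cdot r_{ij}=2$ and $w\cdot r_{kl}=1$. So $2r_{kl}-r_{ij}$ is elementary. Its gain is $\pm1$, hence its norm is $1$. Since $u\cdot r_{kl}=\pm1$ and $|u\cdot r_{ij}|\le1$, the rule follows.

#### Step 3: If some edge difference takes at least three values, the norm is (c)

The points $\pi_i$ are not all collinear, since adjacent vertices are not proportional when $n\ge3$. Choose three symbols with distinct values of $w$. If their points are collinear, replace one by a point off their line, keeping the values of $w$ distinct.

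The resulting triangle has no diagonal side. After scaling the norm, adding constants, and possibly negating both $v$ and $v'$, it is

$$\pi_o=(0,0),\qquad\pi_a=(1,0),\qquad\pi_b=(0,1).$$

Intersecting the four allowed lines through each of these points leaves only four other possible positions: $(1,1)$, $(-1,0)$, $(0,-1)$ and $(\frac12,\frac12)$.

Suppose $\pi_c=(-1,0)$, and let $u$ be any vertex. The differences $u_a-u_o$ and $u_o-u_c$ lie in $\{0,\pm1\}$, and their sum lies in $\{0,\pm2\}$. So both vanish or neither does. In the second case both equal $u\cdot r_{ab}$, by Rule 3. Thus $u_a-2u_o+u_c=0$ for every vertex, contradicting (5). The position $(0,-1)$ is excluded in the same way.

Suppose $\pi_m=(\frac12,\frac12)$. Restrict to $\{a,b,o,m\}$ and normalize $u_m=0$. By Rule 1, $(u_a,u_b,u_o)$ is zero or belongs to $\{\pm\frac12\}^3$. Rule 3 excludes $u_a=u_b\ne u_o$. The restricted dual ball is three-dimensional, so it is the octahedron with vertices

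$$\pm\tfrac12(1,1,1),\qquad\pm\tfrac12(1,-1,-1),\qquad\pm\tfrac12(1,-1,1).$$

The difference along the edge from $\frac12(1,1,1)$ to $\frac12(1,-1,-1)$ has level sets $\{a,m\}$ and $\{b,o\}$. The vertex $\frac12(1,-1,1)$ separates both pairs, contradicting Rule 2.

All the symbols therefore lie at corners of the unit square, and the horizontal and vertical pairs connect the alphabet. Every vertex $u$ separates one of these pairs. By Rule 3, $u_i-u_j$ has one common value $\pm1$ for all $i$ at $(1,0)$ and $j$ at $(0,1)$. By (5), $a$ and $b$ are then alone at their corners. Each symbol $k\in O=\mathcal X\setminus\{a,b\}$ has $H_{ka}=H_{kb}=1$, so $u_k\in\{u_a,u_b\}$.

Hence $B=\operatorname{conv}(G\cup-G)$, where $G$ is a facet whose vertices are indicators $\mathbf 1_{\{a\}\cup T}$ with $T\subseteq O$. We regard $G$ as a full-dimensional $0/1$ polytope in $\mathbb R^O$. Let $T,T'$ correspond to adjacent vertices of $G$.

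- Suppose there are $k\in T\setminus T'$ and $l\in T'\setminus T$. For this edge, $k,l$ is an antidiagonal pair, while $k,a$ and $k,b$ are vertical and horizontal. Every vertex separates $k$ from $a$ or from $b$. By Rule 3, it separates $k,l$. Then $u_k+u_l=u_a+u_b$ for every vertex, contradicting (5).
- So the sets are nested. If they differ in two symbols $k,l$, Rule 2 applied to $a,b$ and $k,l$ shows that no vertex separates $k,l$. This also contradicts (5).

Thus every edge of $G$ is an edge of the cube. Each vertex of $G$ has at least $|O|$ neighbors, so $G$ is the whole cube. This gives $\|z\|=\frac12\big(|z_a-z_b|+\sum_{k\in O}|z_k|\big)$.

#### Step 4: Otherwise, the norm is (d) or a Wasserstein-1 distance

Assume that every edge difference takes two values. Let $F$ be a proper face of dimension $d$. Associate with symbol $i$ the functional $w\mapsto w_i-w_1$ on the direction space of $F$. These functionals form a point set $\mathcal P_F$ of affine dimension $d$. Two symbols give the same point exactly when $v_i-v_j$ is constant on $F$.

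Call $F$ *aligned* if $|\mathcal P_F|=d+1$. Vertices and edges are aligned. An aligned facet has $n-1$ points, so its normal is a move. If all the facets are aligned, then $B=\{v:v_i-v_j\le H_{ij}\}$, and the norm is Wasserstein-1.

Otherwise, take a non-aligned face $F$ of least dimension $d\ge2$. We claim that it is a parallelogram.

Let $\xi$ be the normal of a facet of $F$. That facet is aligned, so projection along $\xi$ maps $\mathcal P_F$ onto $d$ affinely independent points. Thus $\mathcal P_F$ lies on $d$ parallel lines, containing $m_1,\dots,m_d\ge1$ points, with $\sum_km_k\ge d+2$.

Let $\xi'$ be a facet normal not parallel to $\xi$. Projection along $\xi'$ also leaves $d$ points. By affine independence, it can merge points only between one pair of lines, say the first two. If it merges $\mu$ pairs, then

$$2\le\mu\le\min(m_1,m_2),\qquad d=\sum_km_k-\mu\ge\max(m_1,m_2)+d-2.$$

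Hence $m_1=m_2=\mu=2$, and all other $m_k$ equal $1$. The four points form a parallelogram with sides parallel to $\xi$ and $\xi'$. It is determined by $\xi$, so $\xi'$ is unique up to scale. Facet normals span a space of dimension $d$. Therefore $d=2$, and $F$ is a parallelogram.

Let $A_1,\dots,A_4$ be the sets of symbols at the four points, in cyclic order. The vertices of $F$ are

$$v+s\,\alpha\mathbf 1_{A_1\cup A_2}+s'\beta\mathbf 1_{A_2\cup A_3},\qquad s,s'\in\{0,1\},$$

for some $\alpha,\beta>0$. Apply Rule 1 to these four vertices.

- For $i\in A_2$ and $j\in A_4$, it gives $\alpha=\beta=v_j-v_i$. Scale this number to $1$.
- For $i\in A_1$ and $j\in A_3$, it gives $v_i=v_j$. So $v$ takes the values $(x,0,x,1)$ on the four sets.
- For $i\in A_1$ and $j\in A_2$, it gives $x\in\{0,\frac12,1\}$.

If $x=\frac12$, the center of $F$ is constant, which is impossible for a proper face. The other two cases are negatives of each other. We may thus assume that the vertices of $F$, in cyclic order, are

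$$-\mathbf 1_{A_1},\quad\mathbf 1_{A_2},\quad-\mathbf 1_{A_3},\quad\mathbf 1_{A_4}.$$

Apply Rule 2 to the four edges of $F$. Every vertex of $B$ is constant on $A_1\cup A_2$ or on $A_3\cup A_4$. It is also constant on $A_2\cup A_3$ or on $A_4\cup A_1$. After subtracting a constant, it is therefore supported in a single $A_k$, with values in $\{0,\pm1\}$. All the functions $\pm\mathbf 1_{A_k}$ are vertices. If the four sets are singletons, the norm is (d).

Suppose instead that, say, $|A_1|\ge2$. By (5), some vertex $u$ is nonconstant on $A_1$. Take unit vectors exposing $u$ and $\mathbf 1_{A_2}$. Let $\zeta_1,\zeta_2$ be their restrictions to $A_1,A_2$ respectively, extended by zero. The coordinate sum $\tau$ of $\zeta_1$ satisfies $|\tau|<1$, and that of $\zeta_2$ is $1$. For $i\in A_3$ and $j\in A_4$, the vectors

$$\zeta_1\pm\zeta_2-\tfrac{\tau\pm1}{2}(e_i+e_j)$$

belong to $E$. Since $|\tau\pm1|<2$, their maximizing vertices are exactly $u$ and $\pm\mathbf 1_{A_2}$. So both segments $[u,\pm\mathbf 1_{A_2}]$ are edges. Along one of them the difference takes the values $0$, $1$ and $-1$, contrary to assumption.

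#### Step 5: A geodesic Wasserstein-1 distance is (a), (b) or (e)

Each function $H_{x,\cdot}$ is a vertex of $B$, because its tight graph is connected. For a triangle with sides $\alpha\le\beta\le\gamma$, Rule 1 gives $\gamma-\alpha\in\{0,\beta\}$ and $\beta-\alpha\in\{0,\gamma\}$. So every triangle is proportional to $(1,1,1)$ or $(1,1,2)$.

Scale the least distance to $1$, and fix a pair at that distance. Every other symbol is at distance $1$ from a member of this pair. Each symbol thus belongs to a unit pair, which forces all distances to be $1$ or $2$. There is no triangle $(1,2,2)$, so being at distance $0$ or $2$ is an equivalence relation. Hence $H$ is the metric of a complete multipartite graph with at least two parts.

Two subspaces cannot occur.

- **$K_{2,1,1}$**, with parts $\{i,j\},\{k\},\{l\}$. The tight graph of $v=\mathbf 1_{\{i,k\}}$ is the path $i,l,k,j$. The direction $e_i-e_j$ has gain $1$ and norm $2$.
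- **$K_{3,2}$**, with parts $\{i,j,l\},\{k,x\}$. The tight components of $v=\mathbf 1_{\{i,j,k\}}$ are $\{i,j,x\}$ and $\{k,l\}$. The direction $(e_i-e_j)+(e_k-e_l)$ has gain $1$ and norm $3$.

In both cases (3) gives $\kappa>1$. The remaining graphs are $K_n$, $K_{1,n-1}$ and $K_{2,2}$. ∎

### B. The length of DP paths (proof of Theorem 8)

**Part 1.** Classify the metrics on $n$ symbols by the signs of all combinations of their distances with coefficients in $\{0,\pm1\}$. There are finitely many classes. Fix a representative of each, and let $\tilde H$ represent $H$. All nonzero combinations of this kind, over all the representatives, have absolute value at least some $c_n>0$.

The norm $\|z\|_H$ is the least cost of a flow with net outflow $z$. A flow is optimal exactly when it has no negative simple residual cycle. So $H$ and $\tilde H$ have the same optimal flows.

Consider a segment of the path constructed in Theorem 4. A point $z$ in its relative interior lies in the relative interior of some $C_F$. It is therefore the net outflow of a flow that is positive on exactly the tight pairs, each directed from larger to smaller $v$. The direction of the segment is $\delta=\sum_k(e_{a_k}-e_{b_k})$, as in (3), and $\|\delta\|_1\le n$.

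Join each $a_k$ to $b_k$ by a simple path of tight pairs. These paths are disjoint. For small $|s|$, adjusting the flow along them gives a flow for $z+s\delta$ that is optimal for $H$, and hence for $\tilde H$. The derivatives in $s$ of the two norms are the same signed sum of distinct distances, evaluated in the two metrics.

Consequently, the $\tilde H$-norm decreases along the DP path, at rate at least $c_n/n$ per unit of $\ell_1$-length. The total $\ell_1$-length is thus at most $C_n\|q_{P^*}-p\|_1$, for a constant depending only on $n$. The claim follows from

$$\tfrac12\min_{i\ne j}H_{ij}\,\|z\|_1\le\|z\|_H\le\tfrac12\max_{i\neq j}H_{ij}\,\|z\|_1.$$

**Part 2.** Label four symbols $0,1,2,3$. For an integer $L\ge2$, set

$$H_{0k}=L+k\quad(k=1,2,3),\qquad H_{13}=2,\qquad H_{12}=H_{23}=L.$$

Place any further symbols at distance $L+3$ from all others. This is a metric with $\Phi=(L+3)/2$. Let $v=H_{0,\cdot}$. Then $\|z\|=v\cdot z$ on the cone generated by $e_1-e_0$, $e_2-e_0$ and $e_3-e_1$.

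Use a template with outputs $k=1,\dots,2L$. An odd output $k$ may use symbol $3$ at cost $0$, or symbol $2$ at cost $k$. An even output $k$ may use symbol $2$ at cost $0$, or symbol $1$ at cost $k$. Let $z^k$ be the vector obtained when exactly the first $k$ outputs use their costly symbol. Choose $b$ so that

$$z^0=L(e_3-e_1)+(e_1-e_0).$$

Then

$$z^{2j}=(L-j)(e_3-e_1)+(e_1-e_0),\qquad z^{2j-1}=(L-j)(e_3-e_1)+(e_2-e_0).$$

All these vectors lie in the cone, and each switch lowers $v\cdot z$ by $1$. Replacing $\|z\|$ in (4) by its lower bound $v\cdot z$ therefore shows that $Z_k=[z^{k-1},z^k]$. Also $Z_0=\{z^0\}$.

Each of the $2L$ segments has length $L$, and $\|z^0\|=3L+1$. By Lemma 3 and Proposition 2, there is a channel for which the ratio of length to $P^*$ is at least $2L^2/(3L+1)\ge L/2=\Phi-\frac32$.

**Part 3.** We use the following result [14]–[16]. *For every large $N$, there is a directed acyclic graph with at most $N$ vertices, terminals $s,t$, and arc weights $\alpha_e+\theta\beta_e$, whose shortest $s$–$t$ distance has $K=N^{\Omega(\log N)}$ linear pieces as a function of $\theta$.*

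Choose $\theta_1,\dots,\theta_K$ in the interiors of distinct pieces. By shifting the parameter, assume that they are positive. After a small generic perturbation of $\alpha$, the shortest paths at these values are unique and distinct.

Form an assignment problem whose rows are the vertices other than $t$, and whose columns are the vertices other than $s$. The allowed pairs are the arcs from rows to columns, and the pairs $(u,u)$ of weight zero for $u\ne s,t$. The graph is acyclic, so the perfect matchings are exactly the $s$–$t$ paths completed by such pairs. Adding a constant to $\beta$ on all allowed pairs preserves the optimal matchings. We may therefore assume $\beta\ge0$.

Let the alphabet consist of the allowed pairs and the columns. It has at most $N^2+N$ symbols, and we pad it to size $n$, with $N$ of order $\sqrt n$. Assume $\varepsilon\le1$. Put distance $1+\gamma\beta_e$ between a pair $e$ and its own column, and distance $1+\varepsilon$ between any other two symbols. For small $\gamma>0$, all distances lie in $[1,1+\varepsilon]$, so this is a metric with $\Phi\le1+\varepsilon$.

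The template has one output per row, allowed to use the pairs $e$ in that row at cost $\alpha_e$. Let $b$ be the indicator of the column symbols. Minimizing (4) jointly over the reconstruction and the transport plan is an assignment problem with parallel edges. At $\lambda=\theta_j/\gamma$, sending a row through $e$ to the column of $e$ costs

$$\lambda+\alpha_e+\theta_j\beta_e.$$

Sending it through $e$ to any other column costs $\lambda+\alpha_e+\theta_j\varepsilon/\gamma$. For small $\gamma$, the second option is never optimal, for any $j$.

Hence $Z_{\theta_j/\gamma}$ is a single point, namely the indicator of the $j$-th optimal matching minus $b$. These $K$ points are at mutual distance at least $1$, and every feasible $z$ has norm at most $2N$. By Lemma 3 and Proposition 2, there is a channel for which every DP path visits scaled copies of all of them. Its length is at least

$$\frac{K-1}{2N}\,P^*=n^{\Omega(\log n)}P^*.\qquad∎$$
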